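\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\tr}{\mathrm{T}}

\title{Semiparametric Estimation Without Complete Cases:\\
A Sharp Threshold for Logistic Nonignorable Item Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many items are not missing at random, inverse probability weighting relies on complete cases, which may be exponentially rare. We study $p$ items whose response indicators are independent given the full data and follow additive logistic models, each of which may involve all $p$ items. The distribution of the data is unrestricted. For a known mechanism whose response probabilities are at least $\pi_*\ge 1/2$ on the product of the item ranges, we construct exactly unbiased weights that lie between $0$ and $1/\pi_*$ and use only observed entries. The worst-case semiparametric efficiency bound for an item mean is then exactly $1/\pi_*$ times the complete-data variance, for every $p$. The value $1/2$ is sharp: for every $\pi_*<1/2$ there are known, sparse mechanisms with bounded coefficients under which a fixed accuracy requires a sample size exponential in a power of $p$. Polynomial sample sizes are also obtained for two classes of unknown linear logistic mechanisms with $\pi_*\ge1/2$. The first is sparse, with known self-censoring coefficients. The second is dense and weakly nonignorable, with unknown self-censoring, and requires a nonlinearity condition and a Poincar\'e inequality for the data.
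\end{abstract}

\section{Introduction}

A main aim of semiparametric methods for nonignorable nonresponse is to model the response mechanism and nothing else. For one incomplete variable, Chang and Kott \cite{chang08} gave calibration equations of this kind. Morikawa and Kim \cite{mk} showed that a logistic response model can be identified without an instrument, through nonlinearity in the respondents' outcome distribution, and constructed efficient estimators. These methods weight each respondent by the inverse of the response probability, which can be evaluated because a respondent's record is complete.

In a questionnaire, however, many items are incomplete, and the chance of answering one may depend on the unreported values of the others. The weight of a respondent then cannot be evaluated, even if the response model is known. The general theory \cite{robins94,rotnitzky97,tsiatis06} starts from the complete cases and adds an augmentation term. Recent methods for discrete choice models \cite{tchetgen18}, models without self-censoring \cite{malinsky22} and self-censoring models \cite{li23} also rest on complete cases. But with 200 items, each answered independently with probability $0.9$, fewer than one record in a billion is complete. Does a response model alone still permit estimation?

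Some answers are available when entries are missing completely at random. In lossy population recovery, Dvir et al.\ \cite{dvir12} noticed that the probability of a binary string has a bounded unbiased estimator if the erasure probability is at most $1/2$. Polynomial rates persist at larger erasure probabilities \cite{moitra13,polyanskiy17}. Ray Choudhury et al.\ \cite{ray26} avoid complete cases in logistic regression with covariates missing completely at random. These constructions use the independence of the erasures from the data. Under nonignorable nonresponse, the correction for one item involves other missing items, whose corrections involve further items and possibly the first one again.

In this paper we answer the question for response indicators that are independent given the full data and follow additive logistic models. Let $\pi_*$ be a lower bound for the response probabilities over the product of the item ranges. If the mechanism is known and $\pi_*\ge1/2$, we give observable weights in $[0,1/\pi_*]$ with conditional mean exactly one (\S3). No sparsity, weak dependence or ordering of the items is needed. In the worst case, an item mean is then no harder to estimate than if that item alone were missing completely at random. If $\pi_*<1/2$, no estimator of an item mean is consistent uniformly in the dimension, and the required sample size can be of order at least $\exp(p^\beta)$ for some $\beta>0$ (\S4). To our knowledge, neither the weights nor this threshold has appeared before.

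The weights also extend the calibration approach of \cite{chang08,mk} to many items. In \S5 we use them for two classes of unknown mechanisms, one sparse and one dense but weakly nonignorable, under conditions listed in Appendix A. Proofs are in Appendix B, and Appendix C relates the weights to earlier estimators.

\section{Basic setup}

Let $X$ be a fully observed covariate and let $Y=(Y_1,\ldots,Y_p)$ take values in a product space $\mathcal{Y}=\mathcal{Y}_1\times\cdots\times\mathcal{Y}_p$. Let $R_j$ indicate that $Y_j$ is observed, and write $V=\{1,\ldots,p\}$ and $S=\{j:R_j=1\}$. The data are $n$ independent copies of $G=(X,S,Y_S)$, and $\Pn$ denotes their average. The law $P$ of $(X,Y)$ is arbitrary.

We assume that $R_1,\ldots,R_p$ are independent given $(X,Y)$, with $\pi_j(x,y)=\Pr(R_j=1\mid x,y)$, and that the odds of nonresponse have the form
\begin{equation}
O_j(x,y)=\frac{1-\pi_j(x,y)}{\pi_j(x,y)}=\omega_j(x)\prod_{k=1}^p b_{jk}(x,y_k),\qquad 0\le b_{jk}\le1. \label{model}
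\end{equation}
The factor $b_{jj}$ represents self-censoring. Let $\mM(\omega)$ be the class of such mechanisms with $0\le\omega_j(x)\le\omega$ for all $j$ and $x$, and put $\pi_*=1/(1+\omega)$. Thus $\omega\le1$ is the same as $\pi_*\ge1/2$.

The class $\mM(\omega)$ contains every additive logistic model
\[
\log O_j(x,y)=\alpha_j(x)+\sum_{k=1}^p\varphi_{jk}(x,y_k)
\]
for which $\pi_j(x,y)\ge\pi_*$ at all $y\in\mathcal{Y}$. To see this, take $\omega_j=\sup_yO_j$ and $b_{jk}=\exp(\varphi_{jk}-\sup_{y_k}\varphi_{jk})$. The bound is required on all of $\mathcal{Y}$, not only on the support of $P$. The probability of a complete case can be as small as $\pi_*^p$.

In \S3 and \S4 the mechanism is given, as it is at each step of a sensitivity analysis. It is estimated in \S5.

\section{Weighting without complete cases}

\subsection{An unbiasedness identity}

We first estimate the mean of a product function
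\[
\psi(x,y)=\prod_{k=1}^p b_{0k}(x,y_k),\qquad 0\le b_{0k}\le1,
\]
such as the indicator of a rectangle. Given $(x,y)$, draw a random directed graph on $\{0\}\cup V$, independently of the response indicators. For $j\in\{0\}\cup V$ and $k\in V$, the arrow $j\to k$ is present with probability $1-b_{jk}(x,y_k)$, independently of the other arrows. Loops are allowed and count as cycles.

Let $C(S)$ be the set of items that can be reached from $0$ along a directed path whose other vertices all lie in $S$. Define
\begin{equation}
\xi(S)=I\{C(S)\text{ contains no directed cycle}\}\prod_{k\in C(S)}\{-\omega_k(x)\}, \label{xi}
\end{equation}
where an empty product is one. Only arrows pointing to observed items enter \eqref{xi}, and their probabilities involve only observed values. Hence $\xi(S)$ can be generated from $G$.

\begin{thm}\label{th.identity}
Under \eqref{model}, $E\{\xi(S)\mid X,Y\}=\psi(X,Y)$. If the mechanism belongs to $\mM(1)$, then $|\xi(S)|\le1$.
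\end{thm}

The proof is an inclusion--exclusion over the sinks of the graph, the device used by Robinson \cite{robinson73} to count acyclic digraphs.

For $A\subset V$, let $\xi_A$ be \eqref{xi} when vertex $0$ points exactly to the items in $A$. Using the same arrows between items for every $A$, define
\[
W_j=1-\xi_{\{j\}}(S),\qquad W_A=\sum_{A'\subset A}(-1)^{|A'|}\xi_{A'}(S).
\]

\begin{cor}\label{cor.weights}
Suppose that the mechanism belongs to $\mM(\omega)$ with $\omega\le1$.
\begin{enumerate}
\item[(i)] $W_j=0$ when $R_j=0$, $\;0\le W_j\le1/\pi_*$, and $E(W_j\mid X,Y)=1$.
\item[(ii)] $W_A=0$ unless $A\subset S$, $\;|W_A|\le\pi_*^{-|A|}$, and $E(W_A\mid X,Y)=1$.
\item[(iii)] Let the items be real, with joint distribution function $F$. Let $\hat F(t)$ be the sample mean of \eqref{xi} for $\psi=\prod_kI(y_k\le t_k)$, with the same arrows between items for all $t$. Then $\hat F$ is unbiased and
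\[
E\sup_{t\in\mathbb{R}^p}|\hat F(t)-F(t)|\le4\{p\log(n+1)/n\}^{1/2}.
\]
\end{enumerate}
\end{cor}

By (ii), any full-data estimating function $U(X,Y_A;\theta)$ can be replaced by the observable function $W_AU$. By (iii), the entire joint distribution function can be estimated from a sample that is unlikely to contain a single complete record.

The weight $W_j$ is generated in $O(p^2)$ operations by the following procedure.
\begin{enumerate}
\item If $R_j=0$, return $0$. Otherwise set $C=\{j\}$.
\item While $C$ has an unprocessed item $l$, draw each arrow $l\to k$, $k\in S$, with probability $1-b_{lk}(x,y_k)$, and add the items so reached to $C$.
\item Return $1$ if the arrows drawn contain a cycle, and $1-\prod_{k\in C}(-\omega_k)$ otherwise.
\end{enumerate}
One draw per record suffices. The nonrandom weight $\bar W_j=E(W_j\mid G)$ also satisfies (i). For $p=1$ it is the usual weight $R_1/\pi_1$. For $p=2$ it is
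\[
\bar W_1=R_1\left\{1+\omega_1b_{11}-\frac{R_2}{\pi_2}(\omega_1b_{11}-O_1)\right\}.
\]

\subsection{Misspecified response models}

In a complete-case weight, the errors of the $p$ response models multiply. For the proposed weights they do not accumulate when $\pi_*>1/2$.

\begin{prop}\label{prop.miss}
Let $\xi$ be computed from a working mechanism $\pi'\in\mM(\omega)$ with $\omega<1$. Suppose that the true indicators are independent given $(X,Y)$, with response probabilities $\pi_k\ge1/2$ of any form. Then
\[
|E\{\xi(S)\mid X,Y\}-\psi(X,Y)|\le\frac{4}{1-\omega}\max_k|\pi_k(X,Y)-\pi_k'(X,Y)|.
\]
\end{prop}

\begin{rem}
High response probabilities alone are not enough. Let the items take values $\pm1$, let $\chi=Y_2\cdots Y_p$, and set $\pi_1=(1+\epsilon\chi)/(1+\epsilon)$ and $\pi_k=1-\epsilon$ for $k\ge2$. Under $P_\pm$, let $Y_1$ have mean $\pm\epsilon$ and let the other items be uniform subject to $\chi=\mp Y_1$. The two observed-data laws agree outside the event that $Y_2,\ldots,Y_p$ are all observed. This event has probability $(1-\epsilon)^{p-1}$.
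\end{rem}

\section{Efficiency Bound}

Let $\theta=E\{h(X,Y)\}$, where $0<\var(h)<\infty$. With the mechanism known and $P$ unrestricted, the semiparametric efficiency bound \cite{bickel98} is the supremum of the Cram\'er--Rao bounds of the submodels $(1+tu)\,dP$, namely
\[
\mV=\sup_u\frac{\{E(hu)\}^2}{E[\{E(u\mid G)\}^2]}.
\]
Here $u$ ranges over bounded mean-zero functions of $(X,Y)$, and $0/0=0$.

\begin{thm}\label{th.upper}
Let $\pi_*\ge1/2$ and let $h$ be a function of $(X,Y_j)$. For every $p$, every $P$ and every mechanism in $\mM(\omega)$,
\[
\mV\le E\{W_j^2(h-\theta)^2\}\le\var(h)/\pi_*.
\]
The middle term is the asymptotic variance of $\hat\theta=\Pn(W_jh)/\Pn W_j$. For every $p$, the largest value of $\mV/\var(h)$ over all such problems is exactly $1/\pi_*$.
\end{thm}

Thus $\hat\theta$ attains the worst-case bound, although it need not be efficient at each $P$. There is also a finite-sample version. If $0\le h\le1$, Corollary \ref{cor.weights}(i) shows that $1/2+\Pn\{W_j(h-1/2)\}$ is unbiased, with variance at most $1/(4n\pi_*)$.

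We now show that the restriction $\pi_*\ge1/2$ cannot be removed by any choice of estimator. Arrange binary items as the vertices of a rooted forest, and consider the linear logistic mechanism
\begin{equation}
O_j(y)=\omega\prod_{k\text{ a child of }j}\varepsilon^{\,y_k},\qquad y\in\{0,1\}^p, \label{forest}
\end{equation}
where $0<\varepsilon<1$. It belongs to $\mM(\omega)$ and has no self-censoring.

\begin{thm}\label{th.lower}
For every $\pi_*\in(0,1/2)$ there are positive constants $a,\beta,\varepsilon,s_0,p_0$ with the following property. For each $p\ge p_0$ there are a forest on $p$ items, each with at most $s_0$ children, and laws $P_+,P_-$ on $\{0,1\}^p$ such that
\[
E_+(Y_1)-E_-(Y_1)\ge a,\qquad \mathrm{TV}(Q_+,Q_-)\le\exp(-p^\beta),
\]
where $Q_\pm$ are the laws of $G$ under \eqref{forest}. Consequently, even when the mechanism is known, every estimator of $\theta=E(Y_1)$ satisfies
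\[
\max_{P\in\{P_+,P_-\}}\Pr(|\hat\theta-\theta|\ge a/2)\ge\{1-n\exp(-p^\beta)\}/2.
\]
Moreover, $\mV/\var(Y_1)\ge a^2\exp(p^\beta)$ at $P=(P_++P_-)/2$.
\end{thm}

Together, the two theorems give, for item means,
\[
\sup_p\ \sup_{\mM(\omega)}\ \sup_{P,h}\ \frac{\mV}{\var(h)}=
\begin{cases}1/\pi_*,&\pi_*\ge1/2,\\ \infty,&\pi_*<1/2.\end{cases}
\]
The worst-case cost of nonresponse rises to a factor of two and then becomes infinite.

\begin{rem}
The proof of Theorem \ref{th.lower} alternates two operations. One squares the distance between the observed-data laws but weakens the separation of the means. The other restores the separation, and is a contraction because $\omega>1$. The alternation is modelled on recursive constructions of leakage-resilient circuits \cite{ananth18}.
\end{rem}

\section{Adaptive Estimators}

We now let the mechanism depend on an unknown parameter $\phi$, with every candidate in $\mM(1)$. For $k\ne j$, let $W_j^{(k)}(\phi)$ be $W_j(\phi)$ computed with $\omega_k$ replaced by zero. Given $(X,Y)$, conditioning on $R_k=1$ is the same as setting $\omega_k=0$. By Corollary \ref{cor.weights}, the observable functions
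\begin{equation}
\{W_j(\phi)-1\}g(X),\qquad R_k\{W_j^{(k)}(\phi)-1\}g(X,Y_k) \label{calib}
\end{equation}
therefore have mean zero at the true parameter. They lie in $[-1,1]$ if $|g|\le1$. For $p=1$ and nonrandom weights, the first is the calibration function of \cite{chang08,mk}.

\begin{rem}
Choose $L$ functions of the form \eqref{calib} with $|g|\le1$, and let $|h(X,Y_j)|\le1$. Put $t=[2\log\{2(L+1)/\delta\}/n]^{1/2}$. Retain the values of $\phi$ at which all $L$ sample means lie in $[-t,t]$, and take the union of the intervals $\Pn\{W_j(\phi)h\}\pm2t$. By Hoeffding's inequality at the true $\phi$, this set covers $\theta$ with probability at least $1-\delta$, whether or not the model is identified.
\end{rem}

We give two point estimators of $\theta_j=E\{h_j(Y_j)\}$, $j=1,\ldots,p$, where $|h_j|\le1$. In both, there are no covariates, $p\ge2$, $0<\delta\le1/2$, and
\begin{equation}
\log O_j(y)=\alpha_j+\sum_k\Gamma_{jk}y_k. \label{linear}
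\end{equation}
We estimate $\phi=(\alpha,\Gamma)$ from $n$ records, and let $\hat\theta_j$ be the mean of $W_j(\hat\phi)h_j(Y_j)$ over $n$ further records.

The first estimator is for matrices with a known diagonal and at most $s$ other nonzero entries in each row, at unknown positions. A zero diagonal gives a submodel of the no self-censoring model \cite{shpitser16,sadinle17,malinsky22}. For two candidate odds functions $O',O''$ for item $j$, with off-diagonal supports $A',A''$, define
\[
D_j(O',O'')=\Pn\Big[\{R_jO'-(1-R_j)\}\,\sgn\{\log(O'/O'')\}\prod_{k\in A'\cup A''}R_k\Big].
\]
This is observable, because $O'/O''$ does not involve $Y_j$. Following the minimum distance idea of Yatracos \cite{yatracos85}, let $\hat O_j$ minimize $\sup_{O''}|D_j(O',O'')|$ over $O'$, to within $1/n$. The candidates are the odds functions allowed by (C1) in Appendix A.

\begin{thm}\label{th.sparse}
Assume (C1), and let $P$ be arbitrary. Put
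\[
\epsilon_n=4^s\{s\log(p/\delta)/n\}^{1/2},\qquad \zeta=\frac{\log(1/\omega)}{\log\{(s+1)/\omega\}}.
\]
There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
\max_j|\hat\theta_j-\theta_j|\le C\min(p\epsilon_n,\epsilon_n^\zeta).
\]
\end{thm}

For fixed $s$ and fixed accuracy, a sample size of order $\log p$ suffices when $\pi_*>1/2$, and one of order $p^2\log p$ suffices when $\pi_*=1/2$. The mechanisms of Theorem \ref{th.lower} have the same form, with $s=s_0$. Hence the threshold is also sharp for unknown sparse mechanisms.

The second estimator allows all $p^2$ entries of $\Gamma$ to be nonzero and unknown, including the diagonal, so that there is no instrument. As in \cite{mk}, identification comes from nonlinearity. Let $\mathcal{Y}=[-1,1]^p$ and write \eqref{linear} as
\[
O_j(y)=\omega_j\exp\Big\{\sum_k(\Gamma_{jk}y_k-|\Gamma_{jk}|)\Big\}.
\]
Let $\Phi(\gamma)$ be the set of parameters for which $0<\omega_j\le1$ and every absolute row sum and column sum of $\Gamma$ is at most $\gamma$. Let $M(\phi)$ be the vector with entries
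\[
W_j(\phi)-1,\qquad R_k\{W_j^{(k)}(\phi)-1\}Y_k^i\qquad(j\in V,\ k\ne j,\ i=1,2).
\]
Let $\hat\phi$ minimize $\|\Pn M(\phi)\|_\infty$ over the points of $\Phi(\gamma)$ whose coordinates $\omega_j,\Gamma_{jk}$ are multiples of $1/(np^2)$. Below, $\|\cdot\|_2$ is the $L^2(P)$ norm.

\begin{thm}\label{th.dense}
Assume (C2) and (C3). There are constants $\gamma_0>0$ and $C$, depending only on $B$ and $\kappa$, with the following property. If the true parameter lies in $\Phi(\gamma)$ with $\gamma\le\gamma_0$, then with probability at least $1-\delta$,
\[
\max_j\big(\|\hat\pi_j-\pi_j\|_2+|\hat\theta_j-\theta_j|\big)\le C\{p^3\log(np/\delta)/n\}^{1/2}.
\]
\end{thm}

\section{Discussion}

For a given additive logistic mechanism, complete cases are unnecessary as long as every item is always at least as likely to be answered as skipped. No smaller lower bound on the response probabilities gives the same guarantee.

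Several questions remain. Our results use conditional independence of the response indicators, so they do not cover dependence caused by an unobserved reluctance to respond. Theorem \ref{th.lower} concerns the worst case, and particular mechanisms with $\pi_*<1/2$ may be easy. We do not know whether $\exp(p^\beta)$ can be replaced by $\exp(cp)$. Finally, the results of \S5 concern sample size. We do not claim that their rates are optimal or that the minimizations can be done in polynomial time, and we have not studied their numerical performance.

\appendix

\section{Regularity conditions}

These conditions are used only in Theorems \ref{th.sparse} and \ref{th.dense}. The Euclidean norm is written $|\cdot|$.
\begin{enumerate}
\item[(C1)] The items are real and \eqref{linear} holds. The diagonal of $\Gamma$ is known, each row has at most $s$ nonzero off-diagonal entries, and $O_j\le\omega$ on $\mathcal{Y}$ for all $j$. The bounds $s\ge1$ and $\omega\le1$ are known.
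\item[(C2)] $Y\in[-1,1]^p$, and $\var\{f(Y)\}\le B\,E|\nabla f(Y)|^2$ for every smooth $f$.
\item[(C3)] Let $H_j=(Y_k,Y_k^2)_{k\ne j}$. There is $\kappa>0$ such that $|\cov(H_j,v^\tr Y)|\ge\kappa|v|$ for all $j$ and all $v\in\mathbb{R}^p$.
\end{enumerate}
Condition (C3) fails if the regression of some item on the others is linear.

Conditions (C2) and (C3) can hold with constants that do not depend on $p$. For example, let the items form independent pairs with density
\[
\tfrac14\big[1+\tfrac12\{(u^2-\tfrac13)v+(v^2-\tfrac13)u\}\big],\qquad (u,v)\in[-1,1]^2.
\]
This density lies between $1/12$ and $5/12$, so (C2) follows by comparison with the uniform law and tensorization. The vector $\cov(H_j,v^\tr Y)$ includes the entries $v_k/3$ for $k\ne j$ and $2v_j/135$. Thus (C3) holds with $\kappa=2/135$.

\section{Proofs of the technical results}

\begin{proof}[Proof of Theorem \ref{th.identity}]
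Fix $(x,y)$ and a realization of the whole graph. Let $N\subset V$ be the set of sinks, that is, items with no outgoing arrow, and let $C=C(V)$. We claim that
\begin{equation}
\sum_{J\subset N}\xi(V\setminus J)\prod_{j\in J}\omega_j=I(C=\emptyset)\prod_{j\in N}(1+\omega_j). \label{sinks}
\end{equation}
A sink lies on no cycle and is not an interior vertex of any path. Hence, for $J\subset N$, we have $C(V\setminus J)=C\setminus J$, and this set contains a cycle exactly when $C$ does. The left-hand side of \eqref{sinks} therefore equals
\[
I(C\text{ has no cycle})\prod_{j\in C\setminus N}(-\omega_j)\prod_{j\in C\cap N}(\omega_j-\omega_j)\prod_{j\in N\setminus C}(1+\omega_j).
\]
No arrow leaves $C$. If $C$ is nonempty and has no cycle, it must therefore contain a sink, and the middle product vanishes. This proves \eqref{sinks}.

Now take expectations over the graph. The event $J\subset N$ depends only on arrows starting in $J$, and has probability $\prod_{j\in J}\prod_kb_{jk}$. The variable $\xi(V\setminus J)$ depends only on arrows starting outside $J$, so it is independent of this event. On the right-hand side, the events $\{C=\emptyset\}$ and $\{j\in N\}$, $j\in V$, are independent, and the first has probability $\psi$. We obtain
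\[
\sum_{J\subset V}E\{\xi(V\setminus J)\}\prod_{j\in J}O_j=\psi\prod_{j\in V}(1+O_j).
\]
Since $\Pr(S=V\setminus J\mid x,y)=\prod_{j\in J}O_j/\prod_{j\in V}(1+O_j)$, this is the required identity. The bound on $|\xi|$ is immediate from \eqref{xi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.weights}]
Theorem \ref{th.identity} with $b_{0k}=I(k\notin A)$ gives $E(\xi_A\mid X,Y)=I(A=\emptyset)$. Hence $W_j$ and $W_A$ have conditional mean one. If $j\notin S$, adding $j$ to $A'$ does not change $\xi_{A'}(S)$. The terms of $W_A$ thus cancel in pairs unless $A\subset S$. If $A'\subset S$, then $A'$ is contained in the reached set, so $|\xi_{A'}|\le\omega^{|A'|}$. This proves (i) and (ii).

For (iii), fix the data and the arrows between items. As $t$ varies, the vector of the $n$ values of $\xi$ takes at most $(n+1)^p$ values, all in $[-1,1]^n$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $2[2\log\{2(n+1)^p\}/n]^{1/2}$. This is at most the stated bound.
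\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.miss}]
Fix $(x,y)$ and the graph. List $C(S)$ as $k_1,k_2,\ldots$ in breadth-first order. Removing $k_i$ from $S$ leaves $k_1,\ldots,k_{i-1}$ reachable, so it changes $\xi$ by at most $2\omega^{i-1}$. Removing any other item changes nothing. Hence
\[
\sum_k|\xi(S)-\xi(S\setminus\{k\})|\le2/(1-\omega).
\]
Let $E_t$ refer to independent indicators with probabilities $\pi_k^t=\pi_k'+t(\pi_k-\pi_k')\ge1/2$. Then
\[
\frac{d}{dt}E_t\xi(S)=\sum_k\frac{\pi_k-\pi_k'}{\pi_k^t}\,E_t\{\xi(S)-\xi(S\setminus\{k\})\}.
\]
Integrate over $t\in[0,1]$, average over the graph, and apply Theorem \ref{th.identity} at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.upper}]
Since $0\le W_j\le1/\pi_*$ and $E(W_j\mid X,Y)=1$, we have $E(W_j^2\mid X,Y)\le1/\pi_*$. This gives the second inequality. The variable $\bar W_j(h-\theta)$ is a function of $G$, so
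\[
E(hu)=E\{\bar W_j(h-\theta)u\}=E\{\bar W_j(h-\theta)E(u\mid G)\}.
\]
The Cauchy--Schwarz and Jensen inequalities give the first inequality. The asymptotic variance follows from $\hat\theta-\theta=\Pn\{W_j(h-\theta)\}/\Pn W_j$.

For equality, let all odds equal $\omega$, let $h=Y_j$ be binary, and let $X$ and the other items be constant. With $u=h-\theta$ we have $E(u\mid G)=R_ju$, so $\mV\ge\var(h)/\pi_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.lower}]
Since $\omega>1$, we can choose $\varepsilon\in(0,1/2]$ and an integer $D$ such that, with $w=\omega(1-\varepsilon)$,
\[
\lambda=\{1+\omega\varepsilon+(1+\omega)D^{-1/2}\}/w<1.
\]
Note that $w>\lambda w>1$. Put $b=(1+\omega)/w$.

Every forest below carries the mechanism \eqref{forest}. For a signed measure $\nu$ on its configurations, write $\nu(f)=\int f\,d\nu$, let $\|\nu\|$ be the total mass of $|\nu|$, and let $\nu T$ be the induced signed measure of the observed data. The map $T$ is linear, preserves positivity and total mass, and takes products over disjoint trees to products.

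\medskip\noindent\emph{Step 1: blocks.}
Consider a rooted tree whose root has response probability $\pi_o$, together with a signed measure $\tau$ on the configurations of the other vertices. We call this pair a block of type $(t,\ell)$, where $\ell>0$, if
\[
\tau(1)=1,\qquad\tau(\pi_o)=0,\qquad\|\tau\|\le t,\qquad\|(\pi_o\tau)T\|\le\ell.
\]
Put $\upsilon=(\pi_o\tau)T$ and $\sigma=(\delta_1-\delta_0)\otimes\tau$, where the point masses $\delta_0,\delta_1$ refer to the value of the root. This value affects no response probability. The two halves of $\sigma$ therefore cancel when the root is missing, and
\begin{equation}
\sigma T=(\delta_1-\delta_0)\otimes\upsilon,\qquad \upsilon(1)=0,\qquad\|\sigma T\|\le2\ell. \label{leak}
\end{equation}

Blocks are built as follows. Take a forest with a signed measure $\nu$ such that $\nu(1)=0$. Make its roots the children of a new root, with odds $O$, and suppose that $\nu(O)\ne0$. Set $\tau=(1+O)\nu/\nu(O)$. Then $\pi_o\tau=\nu/\nu(O)$, so we obtain a block with
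\begin{equation}
\|\tau\|=\frac{\|(1+O)\nu\|}{|\nu(O)|},\qquad \|\upsilon\|=\frac{\|\nu T\|}{|\nu(O)|}. \label{join}
\end{equation}
A single vertex with $\nu=\delta_1-\delta_0$ gives a first block.

\medskip\noindent\emph{Step 2: squaring.}
Take two copies of a block of type $(t,\ell)$, and let $\nu=\sigma\otimes\sigma$. Then
\[
\nu(O)=\omega(1-\varepsilon)^2\ge\omega/4,\qquad\|(1+O)\nu\|\le8\omega t^2,\qquad\|\nu T\|\le4\ell^2.
\]
By \eqref{join}, the new block has type $(32t^2,16\ell^2)$.

\medskip\noindent\emph{Step 3: dilution.}
For a signed measure $\mu$ and a probability measure $\rho$, put
\[
[\mu;\rho]_m=\frac1m\sum_{i=1}^m\rho^{\otimes(i-1)}\otimes\mu\otimes\rho^{\otimes(m-i)}.
\]
Its norm is at most $\|\mu\|$. If $|\mu|\le t\rho$, its density with respect to $\rho^{\otimes m}$ is an average of $m$ independent variables that are bounded by $t$ and have mean $\mu(1)$. In that case
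\begin{equation}
\|[\mu;\rho]_m\|\le|\mu(1)|+tm^{-1/2}. \label{lln}
\end{equation}

Take $m\ge D$ copies of a block of type $(t,\ell)$. Let $\rho=\delta_0\otimes|\tau|/\|\tau\|$ and
\[
\nu=[\sigma;\rho]_m=[\delta_1\otimes\tau;\rho]_m-[\delta_0\otimes\tau;\rho]_m.
\]
The odds of the new root equal $\omega\varepsilon$ on the support of the first term and $\omega$ on that of the second. Hence $\nu(O)=-w$. Applying \eqref{lln} to the second term gives
\[
\|(1+O)\nu\|\le(1+\omega\varepsilon)t+(1+\omega)(1+tm^{-1/2})\le w(\lambda t+b).
\]
By \eqref{leak},
\[
\nu T=[\delta_1\otimes\upsilon;\rho T]_m-[\delta_0\otimes\upsilon;\rho T]_m.
\]
Here $|\delta_0\otimes\upsilon|\le\delta_0\otimes(\pi_o|\tau|)T\le t\,\rho T$ and $\upsilon(1)=0$. A second use of \eqref{lln} gives
\[
\|\nu T\|\le\ell+\min(\ell,tm^{-1/2}).
\]
Thus the new block has type $(\lambda t+b,2\ell)$ when $m=D$. Since $\lambda w>1$, it has type $(\lambda t+b,\lambda\ell)$ when $m$ is sufficiently large, depending on $t$ and $\ell$.

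\medskip\noindent\emph{Step 4: iteration.}
Let $t_*=2b/(1-\lambda)$. Choose an integer $q$ with $32\lambda^qt_*^2\le t_*/2$, and put $K=2^{q+4}$ and $A=3(D+1)^q$.

Start from the first block and dilute repeatedly, each time with sufficiently large $m$. The first coordinate of the type tends to $t_*/2$, and the second tends to zero. After finitely many steps we have a block of type $(t_*,\ell_0)$ with $K\ell_0\le e^{-1}$. Its number of vertices, $N_0$, depends only on $\omega$.

Given any block of type $(t_*,\ell)$, square it once and then dilute it $q$ times with $m=D$. The first coordinate of the resulting type is at most $32\lambda^qt_*^2+b/(1-\lambda)\le t_*$. The result therefore has type $(t_*,K\ell^2)$, and it has at most $A$ times as many vertices. After $i$ such rounds we have a block of type $(t_*,\ell_i)$ with
\[
K\ell_i\le\exp(-2^i).
\]
It has at most $N_0A^i$ vertices, each with at most $s_0=\max(N_0,D,2)$ children.

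Take the largest $i$ with $N_0A^i\le p$. For any fixed $\beta\in(0,\log2/\log A)$, we have $\ell_i\le\exp(-p^\beta)$ when $p$ is large. Label the root as item 1, and add isolated items that are identically zero until there are $p$ items.

\medskip\noindent\emph{Step 5: the two laws.}
The positive and negative parts of $\sigma$ both have mass $\|\tau\|\in[1,t_*]$. Let $P_\pm=\sigma^\pm/\|\tau\|$. Then
\[
E_+(Y_1)-E_-(Y_1)=\frac1{\|\tau\|}\ge a:=\frac1{t_*},\qquad
\mathrm{TV}(Q_+,Q_-)=\frac{\|\sigma T\|}{2\|\tau\|}\le\ell_i.
\]
The bound for estimators follows from Le Cam's two-point argument, since the distance between the $n$-fold products is at most $n\ell_i$.

Finally, let $P=(P_++P_-)/2$ and $u=d(P_+-P_-)/dP$. Then $|u|\le2$, $E(Y_1u)\ge a$, and
\[
E[\{E(u\mid G)\}^2]\le2E|E(u\mid G)|=2\|Q_+-Q_-\|\le4\ell_i.
\]
Since $\var(Y_1)\le1/4$, we obtain $\mV/\var(Y_1)\ge a^2/\ell_i$.
\end{proof}

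The last two proofs use a coupling. Given $Y$ and a candidate mechanism $\pi'$, generate response sets $S$ under $\pi$ and $S'$ under $\pi'$, independently across items and independently of the graph, so that they differ at item $l$ with probability $\Delta_l=|\pi_l-\pi_l'|$. We write $\xi$ for $\xi_{\{j\}}$ computed from the candidate.

\begin{proof}[Proof of Theorem \ref{th.sparse}]
Fix $j,A',A''$. The functions $O'$ and $\sgn\{\log(O'/O'')\}$ are monotone transforms of affine families of dimension at most $2s+1$, and are bounded by one. The summands of $D_j$ therefore form a class bounded by one, with uniform $L^2$ covering numbers at most $(C/\eta)^{Cs}$ at radius $\eta$. Its expected uniform deviation is at most $C(s/n)^{1/2}$ \cite[Theorems 2.6.7 and 2.14.1]{vw96}. There are at most $p^{2s+1}$ choices of $(j,A',A'')$. By the bounded differences inequality and a union bound, with probability at least $1-\delta/2$, every $D_j(O',O'')$ is within $e_n=C\{s\log(p/\delta)/n\}^{1/2}$ of its mean.

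For the true odds $O_j$, conditional independence gives $ED_j(O_j,O'')=0$ for all $O''$, and
\[
ED_j(O',O_j)=E\Big\{\frac{|\pi_j-\pi_j'|}{\pi_j'}\prod_{k\in A'\cup A_j}\pi_k\Big\}\ge4^{-s}E|\pi_j-\pi_j'|,
\]
where $A_j$ is the true support. Hence, on the above event,
\[
\max_jE|\hat\pi_j-\pi_j|\le4^s(2e_n+1/n)\le\epsilon:=C\epsilon_n.
\]
Here and below, the first sample is held fixed.

Use the coupling with $\pi'=\hat\pi$. By Theorem \ref{th.identity}, the absolute bias of $\hat\theta_j$ is at most $E|\xi(S)-\xi(S')|\le2p\epsilon$.

For the other bound, let $V_L$ be the set of items within directed distance $L$ of $j$ in the support graph of $\hat\Gamma$. Then $|V_L|\le(s+1)^L$. If $S$ and $S'$ agree on $V_L$, their breadth-first searches from $j$ have the same layers $0,\ldots,L$. If layer $L$ is empty, then $\xi(S)=\xi(S')$. Otherwise both reached sets have at least $L+1$ items. The absolute bias is thus at most
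\[
2\omega^{L+1}+2(s+1)^L\epsilon.
\]
For $\epsilon\le1$, take the largest $L$ with $\{(s+1)/\omega\}^L\le1/\epsilon$. The display is then at most $4\epsilon^\zeta$. By Hoeffding's inequality, the sampling errors in the second sample are all at most $C\epsilon_n$ with probability at least $1-\delta/2$. If $\epsilon>1$, the result holds because $|\hat\theta_j-\theta_j|\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.dense}]
Take $\gamma\le1/4$. The positive constants $c,C$ depend only on $B$ and $\kappa$. For a candidate $\phi'\in\Phi(\gamma)$, put $d=\max_l\|\Delta_l\|_2$. The main task is to show that, for small $\gamma$,
\begin{equation}
d\le Cp^{1/2}\|EM(\phi')\|_\infty. \label{ident}
\end{equation}

\medskip\noindent\emph{Step 1: the effect of the other items.}
Fix $j$, and let $\xi^{(k)}$ be $\xi$ with $\omega_k'=0$. Define
\begin{align*}
\eta_0&=E\{\xi(S'\cup\{j\})-\xi(S\cup\{j\})\mid Y\},\\
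\eta_k&=E\{\xi^{(k)}(S'\cup\{j,k\})-\xi^{(k)}(S\cup\{j,k\})\mid Y\}\qquad(k\ne j).
\end{align*}
The weights have conditional mean one under the candidate mechanism. It follows that, under the true mechanism,
\begin{equation}
\begin{split}
E\{W_j(\phi')-1\mid Y\}&=\pi_j/\pi_j'-1+\pi_j\eta_0,\\
E[R_k\{W_j^{(k)}(\phi')-1\}\mid Y]&=\pi_k(\pi_j/\pi_j'-1+\pi_j\eta_k).
\end{split}\label{means}
\end{equation}

The arrow $l\to k$ has probability at most $2|\Gamma_{lk}'|$. We may therefore embed the graph in a larger one that has exactly these arrow probabilities and is independent of $(Y,S,S')$. Let $\mathcal K$ be the set of items other than $j$ that are reachable from $j$ in the larger graph. The differences defining $\eta_0$ and $\eta_k$ vanish if $S$ and $S'$ agree on $\mathcal K$, and they coincide if $k\notin\mathcal K$. Hence
\[
|\eta_0|\le2\sum_l\Pr(l\in\mathcal K)\Delta_l,\qquad
|\eta_k-\eta_0|\le4\sum_l\Pr(k,l\in\mathcal K)\Delta_l.
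\]
If $k,l\in\mathcal K$, a breadth-first tree from $j$ contains paths from $j$ to some $i$, from $i$ to $k$, and from $i$ to $l$. These paths can be taken to share no arrow, and they are not all of length zero. Summing over such triples gives $E|\mathcal K|\le E|\mathcal K|^2\le(1-2\gamma)^{-3}-1\le C\gamma$. By Minkowski's inequality,
\begin{equation}
\|\eta_0\|_2+\sum_{k\ne j}\|\eta_k-\eta_0\|_2\le C\gamma d. \label{small}
\end{equation}

\medskip\noindent\emph{Step 2: a calibration function.}
Now let $j$ attain the maximum in $d$, and write $f=\log(O_j'/O_j)=v_0+v^\tr Y$. Then
\[
\pi_j/\pi_j'-1=wf,\qquad w=\pi_j\int_0^1O_j^{1-t}(O_j')^t\,dt.
\]
Over the cube, $w$ varies by a factor of at most $e^{4\gamma}$. With $\bar w=\sup w$, we thus have $0\le\bar w-w\le4\gamma\bar w$ and $d\le\|wf\|_2\le\bar w\|f\|_2$.

By (C3), there is a unit vector $u$ with $u^\tr\cov(H_j,f)\ge\kappa|v|$. Put $g=\sgn(Ef)+u^\tr(H_j-EH_j)$. By (C2), $\|g\|_2\le C$ and $\|f\|_2\le|Ef|+B^{1/2}|v|$. Hence
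\[
E(fg)\ge|Ef|+\kappa|v|\ge c\|f\|_2.
\]

Write $u^\tr H_j=\sum_{k\ne j}g_k(Y_k)$. On the cube, $\sum_kg_k^2\le2$ and $\sum_k(g_k')^2\le5$. Let $\pi_k^\circ=\pi_k(0)\ge1/2$ and $e=\sum_k(\pi_k/\pi_k^\circ-1)g_k$. We have $|\pi_k-\pi_k^\circ|\le\gamma/4$ and $\partial\pi_k/\partial y_l=-\pi_k(1-\pi_k)\Gamma_{kl}$. The bounds on row and column sums imply that $\Gamma$ has operator norm at most $\gamma$. Thus $|\nabla e|\le2\gamma$, and (C2) gives $\|e-Ee\|_2\le C\gamma$. Set
\[
\bar g=g+e-Ee=c_0+\sum_{k\ne j}\pi_kg_k/\pi_k^\circ,
\]
where the constant $c_0$ satisfies $|c_0|\le Cp^{1/2}$. For small $\gamma$,
\begin{equation}
E(wf\bar g)\ge\bar wE(fg)-\bar w\|f\|_2\big(\|\bar g-g\|_2+4\gamma\|\bar g\|_2\big)\ge(c-C\gamma)d. \label{signal}
\end{equation}

Consider
\[
M^*=c_0\{W_j(\phi')-1\}+\sum_{k\ne j}R_k\{W_j^{(k)}(\phi')-1\}g_k(Y_k)/\pi_k^\circ.
\]
This is a linear combination of the entries of $M(\phi')$, and its absolute coefficients sum to at most $Cp^{1/2}$. By \eqref{means},
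\[
EM^*=E(wf\bar g)+E(\pi_j\eta_0\bar g)+\sum_{k\ne j}E\{\pi_j\pi_kg_k(\eta_k-\eta_0)\}/\pi_k^\circ.
\]
By \eqref{small} and \eqref{signal}, $EM^*\ge(c-C\gamma)d$. This proves \eqref{ident} for a sufficiently small $\gamma_0$.

\medskip\noindent\emph{Step 3: sampling error.}
The logarithm of the number of grid points is at most $Cp^2\log(np)$. The vector $M$ has at most $2p^2$ entries, all in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
\|\Pn M(\phi)-EM(\phi)\|_\infty\le e_n:=Cp\{\log(np/\delta)/n\}^{1/2}
\]
at every grid point.

Round the true $\omega_j$ upwards and the true $\Gamma_{jk}$ towards zero. This gives a grid point $\phi^*$ with $\sum_l|\pi_l^*-\pi_l|\le3/n$, so the coupling gives $\|EM(\phi^*)\|_\infty\le6/n$. The population moment at $\hat\phi$ therefore has norm at most $2e_n+6/n$. By \eqref{ident}, $\max_l\|\hat\pi_l-\pi_l\|_2\le Cp^{1/2}e_n$.

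Step 1 holds for every $j$. By \eqref{means} and \eqref{small}, each $\hat\theta_j$ thus has absolute bias at most $Cp^{1/2}e_n$ given the first sample. Hoeffding's inequality for the second sample completes the proof.
\end{proof}

\section{Comparison with earlier estimators}

The complete-case weight $\prod_k(R_k/\pi_k)$ has conditional second moment $\prod_k(1+O_k)$, which can equal $\pi_*^{-p}$. The difference between $\bar W_jh$ and the complete-case weighted value of $h$ is observable and has conditional mean zero. Thus $\bar W_jh$ belongs to the augmented class of Robins et al.\ \cite{robins94} and Rotnitzky and Robins \cite{rotnitzky97}. Corollary \ref{cor.weights} exhibits a member of that class whose size does not grow with $p$. Theorem \ref{th.lower} shows that no such member need exist when $\pi_*<1/2$.

If all odds equal a constant $\omega$, there are no arrows between items. For the indicator of a binary string, \eqref{xi} is then $(-\omega)^N$, where $N$ is the number of observed disagreements with the string. This is the unbiased estimator discussed in \cite{dvir12,polyanskiy17}. For constant odds $\omega>1$, Polyanskiy et al.\ \cite{polyanskiy17} show that the dimension-free minimax squared error is $n^{-1/\omega}$, up to logarithmic factors. In their problem, crossing $1/2$ only slows the rate for the probability of a whole string. Under nonignorable logistic nonresponse, it rules out uniform consistency even for the mean of one item.

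\end{document}
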